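\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\wce}{wce}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Optimal Monte Carlo integration by discarding points]{Optimal Monte Carlo integration on closed manifolds by discarding points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
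Suitably weighted random points integrate Sobolev functions on a closed $d$-dimensional Riemannian manifold at the optimal worst case rate $n^{-s/d}$. We prove that the weights are not needed. After discarding an arbitrarily small fixed fraction of the sample, the plain average over the remaining points attains the rate $n^{-s/d}$ in $H^s_p$, without a logarithmic factor, and a single subset does so for all $1<p\leq\infty$ and all $s>d/p$. More generally, for $s>\max(d/p,d/2)$, the least error obtainable by discarding $k\leq n/2$ points has the exact order $n^{-1/2}(1+k^2/n)^{1/2-s/d}$, and no re-weighting that moves the same amount of mass has a better order. The subset is produced by an explicit multiscale procedure. We also treat the ball, the cube, the simplex, and certain Markov chains, and we obtain thinnings of the Poisson process that are hyperuniform of infinite order.
\end{abstract}

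\maketitle

\section{Introduction}
The simplest way to approximate an integral $\int_{\M}f\,\dd\mu$ is to draw independent points $x_1,\ldots,x_n$ from $\mu$ and to average the values $f(x_j)$. In reproducing kernel Hilbert spaces, the worst case error of this method has order $n^{-1/2}$, however smooth the integrands are. The established remedy is to replace the weights $1/n$ by weights adapted to the sample, cf.~\cite{Briol}. For the Sobolev spaces $H^s_p$ on a closed manifold $\M$ of dimension $d$, Ehler, Gr\"af, and Oates \cite{EGO} showed that nonnegative weights give the error $(\log(n)/n)^{s/d}$. Krieg and Sonnleitner \cite{KS} reached the optimal order $n^{-s/d}$ with real weights when $1<p<\infty$. Recent results on positive weights can be found in \cite{Hayakawa,NSU}.

Equal weights are known to be optimal if the \emph{points} may be placed freely. Such point sets are called QMC designs \cite{BSSW}. For large $s$, their existence is derived from that of exact designs of optimal size, which rests on a topological degree argument \cite{BRV,GG}.

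One may also keep the random points and the equal weights, and merely discard part of the sample. This reduces the star discrepancy to $1/n$ up to logarithmic factors \cite{BS,DFGR}, see also \cite{EJJ,SV}, and kernel thinning \cite{DM} gives related bounds in reproducing kernel Hilbert spaces. The guarantees in these works do not go below the reciprocal of the number of retained points. This is a natural barrier, because exchanging a single point typically changes the average by that amount. For $s>d$, the optimal rate lies beyond it.

The purpose of this paper is to show that discarding points is nevertheless as powerful as re-weighting them, for every order of smoothness. For $1<p\leq\infty$ and $s>\max(d/p,d/2)$, we prove that the least worst case error achievable by discarding $k\leq n/2$ points has expectation of exact order
\begin{equation}\label{eq:rate}
\mathcal{E}_s(n,k):=n^{-1/2}\Big(1+\frac{k^2}{n}\Big)^{1/2-s/d}.
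\end{equation}
Thus nothing is gained up to $k\asymp\sqrt n$, and the optimal rate $n^{-s/d}$ is reached once $k$ is any fixed fraction of $n$. The subset does not depend on $s$ or $p$. In other words, a Monte Carlo sample becomes a QMC design of infinite strength when a suitable one percent of its points is removed.

We first state the result and prove the lower bound. We then show that subsets of a sample match polynomial moments to any polynomial precision. This step adapts the differencing method of Karmarkar and Karp \cite{KK}, whose multivariate version is due to Turner, Meka, and Rigollet \cite{TMR}. Matching moments cell by cell is not enough, since the optimal rate calls for cells with boundedly many points, and these have bounded precision. We therefore pass their errors on to a sparse hierarchy of larger cells, in the spirit of the error feedback in one-bit quantization \cite{DD}, while the polynomial degree slowly increases. Finally, we discuss consequences and extensions.

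\section{Preliminaries}
Throughout, $\M$ is a smooth, connected, closed Riemannian manifold of dimension $d$ with normalized measure $\mu$ and Laplace--Beltrami operator $\Delta$. We write $\nu(f)=\int f\,\dd\nu$, and $|\cdot|$ denotes the maximum norm of a vector or the length of an interval. Constants never depend on $n$ or $k$.

Let $1/p+1/q=1$ and $s>d/p$. The space $H^s_p=H^s_p(\M)$ has the norm $\|(I-\Delta)^{s/2}f\|_{L_p}$, and
\begin{equation*}
\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p):=\sup_{\|f\|_{H^s_p}\leq1}\Big|\mu(f)-\sum_{j=1}^nw_jf(x_j)\Big|.
\end{equation*}
For $S\subset\{1,\ldots,n\}$, we write $\wce(S,H^s_p)$ for the error of the points $x_j$, $j\in S$, with equal weights $1/\#S$. By \cite{Brandolini}, all points and weights satisfy
\begin{equation}\label{eq:universal}
\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p)\gtrsim n^{-s/d}.
\end{equation}

Let $G_\tau(x,y)$ be the heat kernel at time $\tau^2$. It is positive, has integral one, and satisfies, for all $a$ and $N$,
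\begin{equation}\label{eq:heat}
|\nabla_y^aG_\tau(x,y)|\lesssim
\begin{cases}\tau^{-d-a}(1+\dist(x,y)/\tau)^{-N},&0<\tau\leq1,\\ 1,&\tau\geq1,\end{cases}
\end{equation}
cf.~\cite[Lemma 2.5]{Brandolini}. For a signed measure $\nu$, put $G_\tau\nu(x):=\nu(G_\tau(x,\cdot))$. Writing $(I-\Delta)^{-s/2}$ as an integral of heat operators, cf.~\cite[Lemma 2.6]{Brandolini}, we obtain
\begin{equation}\label{eq:subord}
\sup_{\|f\|_{H^s_p}\leq1}|\nu(f)|\leq\frac{2}{\Gamma(s/2)}\int_0^\infty\tau^se^{-\tau^2}\|G_\tau\nu\|_{L_q}\frac{\dd\tau}{\tau}.
\end{equation}

We shall need nested cells of prescribed measure. A space-filling curve provides them.
\begin{lemma}\label{lem:curve}
There is a $1/d$-H\"older curve $\gamma:[0,1]\to\M$ that pushes the Lebesgue measure forward to $\mu$.
\end{lemma}
\begin{proof}
The Hilbert curve $[0,1]\to[0,1]^d$ is $1/d$-H\"older, preserves measure, and has distinct end points. Call its composition with a smooth embedding of the cube into $\M$ a piece. Finitely many pieces cover $\M$, and any two distinct nearby points are the end points of a piece. Since $\M$ is connected, we can add finitely many pieces and concatenate all of them into a $1/d$-H\"older curve $\gamma_0:[0,1]\to\M$. It pushes the Lebesgue measure forward to $\varrho\mu$ with $\varrho\asymp1$. The map $\chi(t):=\int_0^t\varrho(\gamma_0(t'))^{-1}\dd t'$ is a bi-Lipschitz bijection of $[0,1]$, and $\gamma:=\gamma_0\circ\chi^{-1}$ has the required properties.
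\end{proof}

\section{Bounding the worst case error by the number of discarded points}
Let $x_1,\ldots,x_n$ be independent and distributed according to $\mu$, and recall \eqref{eq:rate}. Our main result is the following.
\begin{theorem}\label{th:upper}
For each integer $0\leq k\leq n/2$, there is a random set $S\subset\{1,\ldots,n\}$ with $\#S=n-k$ such that, for all $1<p\leq\infty$ and all $s>\max(d/p,d/2)$,
\begin{equation}\label{eq:upper}
\E\wce(S,H^s_p)\lesssim\mathcal{E}_s(n,k).
\end{equation}
If $1+k\geq\vartheta n$ for a fixed $\vartheta>0$, then $\E\wce(S,H^s_p)\lesssim n^{-s/d}$ for all $1<p\leq\infty$ and all $s>d/p$.
\end{theorem}
The constants depend only on $\M$, $s$, $p$, and, in the last statement, on $\vartheta$.
\begin{remark}
The restriction $p>1$ is necessary. For $p=1$, the error of any weights is at least a constant times the $s$-th power of the covering radius, and the latter has order $(\log(n)/n)^{1/d}$, cf.~\cite{EGO}.
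\end{remark}
Discarding $k$ points changes the weight vector by $2k/n$ in $\ell_1$. No other change of this size leads to a better order:
\begin{theorem}\label{th:lower}
Let $0\leq k\leq n/2$, $1\leq p\leq\infty$, and $s>d/p$. Then
\begin{equation*}
\E\inf\Big\{\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p):w\in\R^n,\ \sum_{j=1}^n\big|w_j-\tfrac1n\big|\leq\tfrac{2k}{n}\Big\}\gtrsim\mathcal{E}_s(n,k).
\end{equation*}
\end{theorem}
\begin{proof}
Let $N:=\lceil C(1+k^2/n)\rceil$ with a large constant $C$. If $N>n$, then $\mathcal{E}_s(n,k)\asymp n^{-s/d}$ and \eqref{eq:universal} applies. Let $N\leq n$. Choose bump functions $0\leq\phi_i\leq1$ on $N$ disjoint balls of radius $\asymp N^{-1/d}$, with $|\nabla^a\phi_i|\lesssim N^{a/d}$ and $\Var\phi_i(x_1)\asymp1/N$. Put $\zeta:=\sum_j\delta_{x_j}-n\mu$. The second moment of $\zeta(\phi_i)$ is $\asymp n/N$ and its fourth moment is $\lesssim(n/N)^2$, so that $\E|\zeta(\phi_i)|\geq c\sqrt{n/N}$ by H\"older's inequality.

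The function $f:=\sum_i\sign(\zeta(\phi_i))\phi_i$ satisfies $|f|\leq1$ and $\|f\|_{H^s_p}\leq\|f\|_{H^s_\infty}\lesssim N^{s/d}$. This is clear for even integers $s$, and it follows for all $s$ from the moment inequality for fractional powers of $I-\Delta$ on $C(\M)$. For all admissible weights, the integration error of $f$ is at least $n^{-1}\sum_i|\zeta(\phi_i)|-2k/n$. If $C$ is large, the expectation of this quantity is at least $\frac c2\sqrt{N/n}$. Dividing by $N^{s/d}$ gives the claim.
\end{proof}
The proof of Theorem \ref{th:upper} occupies the next three sections.

\section{Matching moments by subsets}
Fix $r\geq2$ and let $V(y):=(y^\alpha)_{1\leq|\alpha|\leq r}\in\R^R$ be the vector of all nonconstant monomials of total degree $|\alpha|\leq r$. Let $y_1,y_2,\ldots$ be independent points in $[-1,1]^d$ with a common Lebesgue density bounded by $C_0$, and put $\overline V:=\E V(y_1)$. In this section, constants depend only on $d$, $C_0$, $r$, and the exponent $A$ below.
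\begin{proposition}\label{prop:match}
For each $A>0$, there are $0<c_*\leq1$ and $D_0$ such that, for each integer $D\geq D_0$, the following holds on an event of probability at least $1-D^{-A}$. For every $v\in\R^R$ with $|v-D\overline V|\leq c_*D$, there is $E\subset\{1,\ldots,2D\}$ with
\begin{equation*}
\#E=D\qquad\text{and}\qquad\Big|\sum_{j\in E}V(y_j)-v\Big|\leq D^{-A}.
\end{equation*}
Given $y_1,\ldots,y_{2D}$ and $\overline V$, one can test the event and find $E$ with $O(D)$ operations.
\end{proposition}
We shall pick one point from each pair $y_{2j-1},y_{2j}$, so we consider the differences $W_j:=V(y_{2j})-V(y_{2j-1})$.
\begin{lemma}\label{lem:density}
There is an integer $b\lesssim1$ such that $W_1+\ldots+W_b$ has a density that is $\asymp1$ on $[-R,R]^R$. In particular, the least eigenvalue of $\E W_1W_1^\top$ is $\gtrsim1$.
\end{lemma}
\begin{proof}
For $\xi\neq0$, the polynomial $\langle\xi,V(y)\rangle$ is not constant, so the submanifold $V(\R^d)\subset\R^R$ has finite type. By the restriction theorem \cite[Chapter VIII, Section 4]{Stein}, the Fourier transform maps $L_2$ densities on a compact part of such a submanifold boundedly into $L_{p'}(\R^R)$ for some $p'<\infty$. Hence there is an integer $b_0$ such that
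\begin{equation*}
\psi(\xi):=\big|\E e^{\mathrm{i}\langle\xi,V(y_1)\rangle}\big|^{2b_0}
\end{equation*}
has integral $\lesssim1$. This is the characteristic function of $W_1+\ldots+W_{b_0}$, which therefore has a density $\lesssim1$, supported in $[-2b_0,2b_0]^R$. It follows that $\psi(\xi)\geq1-C|\xi|^2$. It also follows that $\psi(\xi)\leq1-c$ for $|\xi|\geq R^{-2}$, because the points $z$ of that cube with $\cos\langle\xi,z\rangle>1-\lambda$ have volume $\lesssim\sqrt\lambda$. For $|z|\leq R$ and $|\xi|\leq R^{-2}$, we have $\cos\langle\xi,z\rangle\geq1/2$. Thus, for $|z|\leq R$,
\begin{equation*}
\int_{\R^R}\psi(\xi)^{N}\cos\langle\xi,z\rangle\,\dd\xi\geq c'N^{-R/2}-C(1-c)^{N-1}.
\end{equation*}
We fix $N$ such that the right-hand side is positive and take $b=Nb_0$. Fourier inversion gives the bounds on the density. The last claim holds since the covariance matrix of the sum is $b\,\E W_1W_1^\top$.
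\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:match}]
It suffices to find $\beta_1,\ldots,\beta_D\in\{0,1\}$ such that $\sum_j\beta_jW_j$ is within $D^{-A}$ of
\begin{equation*}
v_0:=v-\sum_{j\leq D}V(y_{2j-1}).
\end{equation*}
Put $N:=\lfloor\sqrt D\rfloor$. We reserve the indices $j\leq bN$ for a fine adjustment.

\emph{Coarse adjustment.} In this step, sums run over $bN<j\leq D$. Let $\Sigma:=\sum W_jW_j^\top$ and $v_1:=v_0-\frac12\sum W_j$. By Lemma \ref{lem:density} and Hoeffding's inequality, outside an event of probability $O(e^{-cD})$, the least eigenvalue of $\Sigma$ is $\gtrsim D$ and $|v_1-(v-D\overline V)|\leq c_*D$. Neither condition involves $v$. If $c_*$ is small enough, then
\begin{equation*}
\beta_j:=\tfrac12+\langle\Sigma^{-1}v_1,W_j\rangle\in[0,1]\qquad\text{and}\qquad\sum\beta_jW_j=v_0.
\end{equation*}
We round in the standard way. While more than $R$ coefficients lie in $(0,1)$, we move $R+1$ of them along a linear dependence of their vectors until one reaches $0$ or $1$. We then round the remaining ones to the nearest integer. Since $|W_j|\leq2$, the remainder $v_0-\sum\beta_jW_j$ lies in $[-R,R]^R$.

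\emph{Fine adjustment.} Let $L$ be an even integer with $L^R\asymp\sqrt N$, and put $a_t:=RL^{-t}$ and $\mathcal{C}_t:=[-a_t,a_t]^R$. There is $t_0\lesssim1$ with $a_{t_0}\leq D^{-A}$ for all large $D$. For $0\leq t<t_0$, we construct a list $\mathcal{L}_t$ with two properties.
\begin{itemize}
\item It consists of $\gtrsim N$ sums of reserved vectors $W_j$ over disjoint index sets.
\item Conditionally on the information used to form it, its entries are independent and have densities $\asymp a_t^{-R}$ on $\mathcal{C}_t$.
\end{itemize}
Lemma \ref{lem:density} provides $\mathcal{L}_0$. Given $\mathcal{L}_t$, we call its first half the $t$-th dictionary and sort it into the $(2L)^R$ subcubes of $\mathcal{C}_t$ of side $a_{t+1}$. We sort the second half into the $L^R$ subcubes of side $2a_{t+1}$. Entries outside $\mathcal{C}_t$ are ignored. By Chernoff's bound, each subcube of either kind receives $\gtrsim NL^{-R}$ entries, except with probability $O(\sqrt Ne^{-c\sqrt N})$.

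Next, we pair the entries of the second half that lie in opposite subcubes $\mathcal{C}$ and $-\mathcal{C}$, in the order of the list. The sums of these $\gtrsim N$ pairs form $\mathcal{L}_{t+1}$. Only the subcube of each entry has been revealed. Hence the entries remain independent, with densities comparable to the uniform densities on their subcubes. The sum of independent uniform vectors on $\mathcal{C}$ and $-\mathcal{C}$ has the product tent density on $2\mathcal{C}_{t+1}$, which is $\asymp a_{t+1}^{-R}$ on $\mathcal{C}_{t+1}$. So $\mathcal{L}_{t+1}$ has both properties. The constants remain bounded because $t_0\lesssim1$.

Subtracting from a vector in $\mathcal{C}_t$ an entry of the $t$-th dictionary in the same subcube leaves a vector in $\mathcal{C}_{t+1}$. Different dictionaries use disjoint indices. Starting from the coarse remainder in $\mathcal{C}_0$, we thus choose $\beta_j\in\{0,1\}$, $j\leq bN$, that leave a remainder in $\mathcal{C}_{t_0}$. The total failure probability is below $D^{-A}$ for large $D$, and each step takes $O(D)$ operations.
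\end{proof}

\section{Selecting the points}\label{sec:select}
Let $m:=n-k$. We may assume $k\leq m/2$. Otherwise, we first drop the last points of the sample until only $\lfloor m/2\rfloor$ remain to be discarded, and $\mathcal{E}_s$ has order $n^{-s/d}$ both before and after this step. We put
\begin{equation*}
\varepsilon:=\frac km\leq\frac12,\qquad\Lambda:=1+\frac{k^2}{m},\qquad h:=\Lambda^{-1/d},\qquad\kappa:=\sqrt{m\Lambda}\asymp\sqrt m+k,
\end{equation*}
so that $m\,\mathcal{E}_s(n,k)\asymp\kappa h^s$. If $k=0$, there is nothing to select, and we count this as the default case introduced below. For $k\geq1$, let $K:=\lceil\varepsilon^{-2}\rceil$.

Using Lemma \ref{lem:curve} and auxiliary randomness, we write $x_j=\gamma(t_j/m)$ with independent uniform $t_j\in[0,m)$. Functions on $\M$ are also regarded as functions of $t$.

\subsection*{Good intervals}
All intervals are half-open and have integer end points. An interval $I$ has \emph{size} $u\in\mathbb{N}$ if $Ku\leq|I|<2Ku$. Every interval of length at least $Ku$ can be partitioned into intervals of size $u$.

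Fix a small $0<c_0\leq1$ depending on $\M$. For an interval $T$ with $|T|\leq2c_0m$, let $\exp_T$ be the exponential map at the image of its left end point, and put $z(t):=\exp_T^{-1}\gamma(t/m)\in\R^d$ for $t\in T$. Then $|z(t)-z(t')|\leq C_1(|t-t'|/m)^{1/d}$. For $I\subset T$ with left end point $a_I$, we define
\begin{equation*}
\rho_I:=C_1\Big(\frac{|I|}{m}\Big)^{1/d},\qquad y_I(t):=\frac{z(t)-z(a_I)}{\rho_I},\qquad\Omega_I:=z(a_I)+[-2\rho_I,2\rho_I]^d.
\end{equation*}
We choose $c_0$ so that all $\Omega_I$ stay within half the injectivity radius. The function $y_I$ is defined on all of $T$. If $t$ is uniform on $I$, then $y_I(t)$ lies in $[-1,1]^d$ and, by Lemma \ref{lem:curve}, has a density bounded by a constant $C_0=C_0(\M)$.

Let $\zeta_I:=\sum_{t_j\in I}\delta_{t_j}-(1+\varepsilon)\dd t|_I$. For $|g|\leq1$ on $I$, Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
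\PP(|\zeta_I(g)|>\lambda)\leq2e^{-c\min(\lambda^2/|I|,\lambda)},\qquad\text{hence}\qquad\|\zeta_I(g)\|_{L_q(\PP)}\lesssim\sqrt{|I|}
\end{equation}
for every $q<\infty$. Note that $\sqrt{|I|}\leq\varepsilon|I|$ if $|I|\geq K$.

A \emph{selection} in $I$ retains exactly $|I|$ of the points $t_j\in I$. It discards $D_I:=\varepsilon|I|+\zeta_I(1)$ points. Its \emph{residual}
\begin{equation}\label{eq:residual}
\nu_I:=\sum_{t_j\text{ retained}}\delta_{t_j}-\dd t|_I=\zeta_I+\varepsilon\,\dd t|_I-\sum_{t_j\text{ discarded}}\delta_{t_j}
\end{equation}
has total mass zero. Whatever the selection,
\begin{equation}\label{eq:crude}
|\nu_I(g)|\leq|\zeta_I(g)|+\big(|\zeta_I(1)|+2\varepsilon|I|\big)\sup_I|g|.
\end{equation}

\begin{lemma}\label{lem:good}
For all $r\geq2$ and $A>0$, there is $u_*(r,A)$ such that each interval $I\subset T$ of size $u\geq u_*(r,A)$ has the following properties on an event of probability at least $1-u^{-A}$.
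\begin{itemize}
\item[a)] $|\zeta_I(y_I^\alpha)|\leq\varepsilon|I|$ for all $0\leq|\alpha|\leq r$.
\item[b)] For every $v\in\R^R$ with $|v|\leq1/\varepsilon$, there is a selection in $I$ with $|\nu_I(V(y_I))-v|\leq u^{-A}$.
\end{itemize}
\end{lemma}
We call $I$ \emph{$(r,A)$-good} if the event constructed in the proof occurs.
\begin{proof}
Take $c_*$ from Proposition \ref{prop:match} with exponent $A+1$. Since $\varepsilon^2|I|\geq u$, \eqref{eq:bernstein} shows that $|\zeta_I(y_I^\alpha)|\leq c_*\varepsilon|I|/8$ for all $|\alpha|\leq r$, except with probability $O(e^{-cu})$. Then a) holds, and $D:=D_I$ satisfies
\begin{equation*}
u\leq\varepsilon|I|/2\leq D\leq2\varepsilon|I|\leq|I|.
\end{equation*}
In particular, $I$ contains at least $2D$ points. Conditionally on the set of indices $j$ with $t_j\in I$, the number $D$ is fixed and the points $y_I(t_j)$ are independent. We apply Proposition \ref{prop:match} to the first $2D$ of them, and we discard the set $E$. By \eqref{eq:residual}, the target for the sum over $E$ is $v^*:=\zeta_I(V(y_I))+\varepsilon|I|\overline V-v$. It is admissible for large $u$, because
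\begin{equation*}
|v^*-D\overline V|\leq\frac{c_*}{4}\varepsilon|I|+\frac1\varepsilon\leq\Big(\frac{c_*}{2}+\frac2u\Big)D.
\end{equation*}
The total failure probability is $O(e^{-cu})+u^{-A-1}\leq u^{-A}$.
\end{proof}

\subsection*{The hierarchy}
Put $A(r):=(r+4)^3$ and fix integers
\begin{equation*}
U(r)\geq\max\big(u_*(r+1,A(r)),\,2^{r+5}\big).
\end{equation*}
We define degrees $r_i$, sizes $u_i$, and precisions $\theta_i$ by $r_0:=5d$, $u_0:=U(r_0)$, and
\begin{equation*}
e_i:=\lfloor r_i/d\rfloor-1,\qquad u_{i+1}:=u_i^{e_i},\qquad\theta_i:=u_{i+1}^{-r_i-3},
\end{equation*}
where $r_{i+1}:=r_i+1$ if $u_{i+1}\geq U(r_i+1)$, and $r_{i+1}:=r_i$ otherwise. These sequences depend only on $\M$. They satisfy $e_i\geq4$, $u_i\geq U(r_i)$, and $r_i\to\infty$. Since $e_ie_{i+1}(r_{i+1}+3)\leq A(r_i)-1$, we also have
\begin{equation}\label{eq:precision}
2^{r_i+1}u_i^{-A(r_i)}\leq\theta_{i+1}\leq\theta_i.
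\end{equation}

Let $J$ be the largest index with $Ku_J\leq c_0m$, if there is one. We partition $[0,m)$ into intervals of size $u_J$, the \emph{$J$-cells}. Each of them serves as the interval $T$ for all of its subintervals. For $i=J-1,\ldots,0$, we partition each $(i+1)$-cell into \emph{$i$-blocks} of size $u_i^2$, and each $i$-block into \emph{$i$-cells} of size $u_i$. All these partitions are deterministic. An $i$-cell or $i$-block is called \emph{good} if it is $(r_i+1,A(r_i))$-good.

In each $(i+1)$-cell $B$, we pick one $i$-block $F$ uniformly at random, independently of the sample, and call it the \emph{corrector}. The \emph{children} of $B$ are $F$ and the $i$-cells in $B\setminus F$. A good cell $B$ is processed as follows.
\begin{itemize}
\item[1)] If $B$ is a $0$-cell or one of its children is not good, apply Lemma \ref{lem:good} b) to $B$ with $v=0$. We call $B$ a \emph{leaf}.
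\item[2)] Otherwise, process all child cells $Q$, and then apply Lemma \ref{lem:good} b) to the corrector $F$ with $v=-\sum_Q\nu_Q(V(y_F))$. We call $B$ \emph{split} and $F$ a \emph{leaf}.
\end{itemize}
If $J$ exists and all $J$-cells are good, we process them and let $S$ consist of the indices of the retained points. Otherwise we are in the \emph{default case} and put $S:=\{1,\ldots,m\}$. In either case, $\#S=m$.

We must check that a corrector is never asked for more than it can deliver.
\begin{lemma}\label{lem:invariant}
In step 2), we always have $|v|\leq1/\varepsilon$. Every processed $i$-cell $B$ satisfies
\begin{equation}\label{eq:invariant}
|\nu_B(y_B^\alpha)|\leq\theta_i,\qquad|\alpha|\leq r_i.
\end{equation}
\end{lemma}
\begin{proof}
For leaves, \eqref{eq:invariant} follows from \eqref{eq:precision}. Let $B$ be a split $(i+1)$-cell, and suppose by induction that its child cells satisfy \eqref{eq:invariant}. There are at most $u_{i+1}$ of them. For each such cell $Q$, we have $y_F=\lambda y_Q+y_F(a_Q)$ with
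\begin{equation*}
\lambda=(|Q|/|F|)^{1/d}\leq(2/u_i)^{1/d},\qquad\lambda+|y_F(a_Q)|\leq1+(|B|/|F|)^{1/d}\leq u_{i+1}.
\end{equation*}
Let $|\alpha|\leq r_i+1$ and expand $y_F^\alpha$ into monomials in $y_Q$. The absolute values of the coefficients sum to at most $u_{i+1}^{r_i+1}$. The only possible term of degree $r_i+1$ is $\lambda^{r_i+1}y_Q^\alpha$, and $|\nu_Q(y_Q^\alpha)|\leq4\varepsilon|Q|$ by \eqref{eq:crude} and Lemma \ref{lem:good} a). Using $(r_i+1)/d\geq e_i+1$ and $\varepsilon|B|\leq4u_{i+1}/\varepsilon$, we obtain
\begin{equation*}
|v|\leq u_{i+1}^{r_i+2}\theta_i+4\varepsilon|B|\Big(\frac{2}{u_i}\Big)^{e_i+1}\leq\frac{1}{u_{i+1}}+\frac{2^{r_i+4}}{\varepsilon u_i}\leq\frac1\varepsilon.
\end{equation*}
After the selection in $F$, the residual $\nu_B=\nu_F+\sum_Q\nu_Q$ satisfies $|\nu_B(y_F^\alpha)|\leq u_i^{-A(r_i)}$ for $|\alpha|\leq r_i+1$. Finally, $y_B=\lambda'y_F+y_B(a_F)$ with $\lambda'\leq1$ and $|y_B(a_F)|\leq1$. Passing from $y_F$ to $y_B$ therefore costs at most the factor $2^{r_i+1}$, and \eqref{eq:precision} yields \eqref{eq:invariant} for $B$.
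\end{proof}

Large leaves cause large local errors, but they are rare:
\begin{lemma}\label{lem:rare}
For every $N$, a given $i$-cell or $i$-block is a leaf with probability $\lesssim u_i^{-N}$, and the default case has probability $\lesssim h^N$. If $J$ exists, then $m/K\leq\Lambda\lesssim m/K\lesssim u_{J+1}$ and $\Lambda\theta_J\lesssim h^N$.
\end{lemma}
\begin{proof}
An $i$-block is the corrector with probability at most $2u_i^2/u_{i+1}=2u_i^{2-e_i}$. For $i\geq1$, an $i$-cell has at most $u_i$ children, so one of them fails to be good with probability at most $u_i\theta_{i-1}=u_i^{-r_{i-1}-2}$. The first claim follows from $r_i\to\infty$.

If $J$ does not exist, then $\Lambda\lesssim1$ and there is nothing more to prove. Otherwise, $1\leq m/K\leq u_{J+1}/c_0$ and $k^2/(2m)\leq m/K\leq k^2/m$. Thus $\Lambda^{N+1}\theta_J\lesssim u_{J+1}^{N-r_J-2}\lesssim1$. There are at most $\Lambda$ cells of level $J$, so the default case has probability at most $\Lambda\theta_J$.
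\end{proof}

\begin{remark}\label{rem:cost}
Suppose that the $t_j$ and $z(t_j)$ are given, together with the sample-independent data, namely the parameters, the partitions, and the integrals $\int_Iy_I^\alpha\dd t$. These integrals take the place of the kernel means needed for optimal weights. Then $S$ is found with $O(n\log n)$ operations on real numbers. Indeed, after sorting the $t_j$, level $i$ costs at most $C(r_i)n$ operations by Proposition \ref{prop:match}. We are free to require $\log\log U(r)\geq C(r)$, so that $C(r_i)\leq\log\log n$, and there are $O(\log\log n)$ levels.
\end{remark}

\section{Estimating the residual}
We now bound $\nu:=\sum_{j\in S}\delta_{x_j}-m\mu$. The key estimate says that $\nu$ acts on smooth functions as if all of its moments vanished at the scale $h$. Let $\|g\|_{W_1^\sigma}:=\sum_{a\leq\sigma}\|\nabla^ag\|_{L_1}$.
\begin{proposition}\label{prop:smooth}
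For every integer $\sigma>d$ and every $1\leq q<\infty$,
\begin{equation*}
\|\nu(g)\|_{L_q(\PP)}\lesssim\kappa h^\sigma\|g\|_{W_1^\sigma},\qquad g\in C^\infty(\M).
\end{equation*}
\end{proposition}
\begin{proof}
Let $\|g\|_{W_1^\sigma}=1$, so that $\|g\|_{L_\infty}\lesssim1$. For $I=[0,m)$, \eqref{eq:bernstein} and \eqref{eq:crude} give $\|\nu(g)\|_{L_{2q}(\PP)}\lesssim\kappa$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:rare}, the default case contributes $\lesssim\kappa h^\sigma$. Let $i_0$ be the first index with $r_{i_0}\geq2\sigma$. If $J<i_0$, then $h\gtrsim1$ and the bound $\kappa$ suffices. So let $J\geq i_0$, and assume that we are not in the default case.

For a cell or block $I\subset T$, let $P_I$ be a best uniform approximation of $g\circ\exp_T$ on $\Omega_I$ by polynomials of degree less than $\sigma$, and let $\omega_I$ be its error. We regard $P_I$ as a function of $t\in T$. The Bramble--Hilbert lemma and the embedding $W_1^\sigma\subset L_\infty$ yield
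\begin{equation*}
\omega_I\lesssim\rho_I^{\sigma-d}\int_{\Omega_I}|\nabla^\sigma(g\circ\exp_T)|.
\end{equation*}
Let $I$ range over one of our partitions, with size $u$. Then $\rho_I\asymp u^{1/d}h$. The sets $\exp_T\Omega_I$ have bounded overlap, since the intervals are disjoint and the preimage in $[0,m)$ of a ball of radius $O(\rho_I)$ has measure $O(|I|)$. Therefore,
\begin{equation}\label{eq:sum}
\sum_I\omega_I\leq\sum_I\varepsilon|I|\,\omega_I\lesssim k\,h^\sigma u^{\sigma/d}.
\end{equation}

For a split $(i+1)$-cell $B$ with $i\geq i_0$, child cells $Q$, and corrector $F$, we have
\begin{align*}
\nu_B(g-P_B)&=\sum_Q\nu_Q(g-P_Q)+\nu_F(g-P_F)+X_B,\\
X_B&:=\sum_Q\nu_Q(P_Q-P_F)+\nu_B(P_F-P_B).
\end{align*}
We apply this identity repeatedly, starting from the $J$-cells and stopping at leaves and at $i_0$-cells. Call the intervals at which we stop \emph{terminal}. This gives
\begin{equation}\label{eq:telescope}
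\nu(g)=\sum_{J\text{-cells }T}\nu_T(P_T)+\sum_BX_B+\sum_{I\text{ terminal}}\nu_I(g-P_I).
\end{equation}
By \eqref{eq:invariant}, a processed $i$-cell $Q$ with $i\geq i_0$ satisfies $|\nu_Q(P)|\lesssim\theta_i\sup_{\Omega_Q}|P|$ for all polynomials $P$ of degree less than $\sigma$. Hence the first sum in \eqref{eq:telescope} is $\lesssim\Lambda\theta_J\lesssim h^\sigma$.

We turn to the second sum. A child $I$ of $B$ has $\rho_I\leq\rho_B/2$, so that $\Omega_I\subset\Omega_B$. Thus $|P_I-P_B|\leq2\omega_B$ on $\Omega_I$, and consequently $|P_I-P_B|\lesssim u_{i+1}^\sigma\omega_B$ on $\Omega_B$. Since $r_i\geq2\sigma$,
\begin{equation*}
|X_B|\lesssim u_{i+1}^{\sigma+1}\theta_i\,\omega_B\leq u_{i+1}^{-\sigma-2}\omega_B.
\end{equation*}
By \eqref{eq:sum}, the second sum is $\lesssim kh^\sigma\sum_iu_{i+1}^{-2}\lesssim kh^\sigma$.

For the third sum, \eqref{eq:crude} bounds $|\nu_I(g-P_I)|$ by a random variable that does not depend on the selection. By \eqref{eq:bernstein}, its $L_{2q}(\PP)$ norm is $\lesssim\varepsilon|I|\omega_I$. An $i$-cell or $i$-block is terminal with probability $\lesssim u_i^{-N}$, by Lemma \ref{lem:rare} and because $u_{i_0}\lesssim1$. Hence the $L_q(\PP)$ norm of the third sum is
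\begin{equation*}
\lesssim\sum_I\PP(I\text{ terminal})^{\frac{1}{2q}}\,\varepsilon|I|\,\omega_I\lesssim kh^\sigma\sum_{i\geq i_0}u_i^{\frac{2\sigma}{d}-\frac{N}{2q}}\lesssim kh^\sigma
\end{equation*}
for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Since $p>1$, we have $q<\infty$. By \eqref{eq:subord},
\begin{equation}\label{eq:Theta}
\wce(S,H^s_p)\lesssim\mathcal{E}_s(n,k)\,\Theta_{s,q},\qquad\Theta_{s,q}:=\frac1\kappa\int_0^\infty\Big(\frac\tau h\Big)^se^{-\tau^2}\|G_\tau\nu\|_{L_q}\frac{\dd\tau}{\tau},
\end{equation}
and we shall prove $\E\Theta_{s,q}\lesssim1$.

For $\tau\geq h$, we apply Proposition \ref{prop:smooth} to $g=G_\tau(x,\cdot)$ with $\sigma>\max(s,d)$, and integrate the $q$-th power over $x$. By \eqref{eq:heat}, this gives $\E\|G_\tau\nu\|_{L_q}\lesssim\kappa\,(h/\min(\tau,1))^\sigma$. So the range $\tau\geq h$ contributes $O(1)$.

For $\tau<h$, we write $\nu=\zeta+k\mu-\eta$, where $\zeta:=\sum_{j\leq n}\delta_{x_j}-n\mu$ and $\eta:=\sum_{j\notin S}\delta_{x_j}$. Clearly, $\|G_\tau(k\mu)\|_{L_q}=k\leq\kappa$. We claim that
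\begin{equation}\label{eq:eta}
\E\|G_\tau\eta\|_{L_q}\lesssim k\,(h/\tau)^{d/p}.
\end{equation}
The default case is covered by the trivial bound $\|G_\tau\eta\|_{L_q}\lesssim k\tau^{-d/p}$ and Lemma \ref{lem:rare}. Otherwise, $G_\tau\eta=\sum_{I\text{ leaf}}D_If_I$, where $f_I$ is the average of $G_\tau(\cdot,x_j)$ over the points discarded in $I$. Let $I$ range over the leaves in one partition of level $i$, with size $u\in\{u_i,u_i^2\}$. We have $\int f_I\dd\mu=1$. Moreover, $\sum_If_I\lesssim\tau^{-d}$ by \eqref{eq:heat}, because $\rho_I\gtrsim\tau$ and, for $a\geq1$, only $O(a^d)$ of the sets $\gamma(I/m)$ meet a given ball of radius $au^{1/d}h$. Jensen's inequality gives
\begin{equation*}
\Big\|\sum_ID_If_I\Big\|_{L_q}^q\leq\int_{\M}\Big(\sum_If_I\Big)^{q-1}\sum_ID_I^qf_I\,\dd\mu\lesssim\tau^{-d(q-1)}\sum_ID_I^q.
\end{equation*}
By \eqref{eq:bernstein}, Lemma \ref{lem:rare}, and the Cauchy--Schwarz inequality, for every $N$,
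\begin{equation*}
\Big(\E\sum_ID_I^q\Big)^{1/q}\lesssim u_i^{-N}\Big(\frac{m}{Ku}\Big)^{1/q}\varepsilon Ku\lesssim u_i^{2-N}k\,h^{d/p}.
\end{equation*}
Summing over the partitions proves \eqref{eq:eta}.

Finally, $G_\tau\zeta(x)$ is a sum of $n$ independent centered variables, and $\|G_\tau(x,\cdot)\|_{L_q}\lesssim\tau^{-d/p}$. For $q\geq2$, Rosenthal's inequality and $\Lambda\lesssim n$ yield
\begin{equation*}
\E\|G_\tau\zeta\|_{L_q}\lesssim n^{1/2}\tau^{-d/2}+n^{1/q}\tau^{-d/p}\lesssim\kappa\,(h/\tau)^{d/p}.
\end{equation*}
For $q\leq2$, the case $q=2$ gives the bound $\kappa(h/\tau)^{d/2}$. Altogether,
\begin{equation*}
\E\|G_\tau\nu\|_{L_q}\lesssim\kappa\,(h/\tau)^{\max(d/p,d/2)},\qquad\tau<h,
\end{equation*}
which proves \eqref{eq:upper}. If $1+k\geq\vartheta n$, then $\kappa\asymp\Lambda\asymp n$. For $q\leq2$, the von Bahr--Esseen inequality now gives $\E\|G_\tau\zeta\|_{L_q}\lesssim n^{1/q}\tau^{-d/p}\asymp\kappa(h/\tau)^{d/p}$, so that $s>d/p$ suffices.
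\end{proof}

\section{Consequences for QMC designs and for the Poisson process}
Fix $0<\vartheta\leq1/3$ and let $k=\lfloor\vartheta n\rfloor$. A typical realization of $S$ is then optimal in all spaces at once.
\begin{corollary}\label{co:design}
There are constants $C_{s,p}$, depending also on $\M$ and $\vartheta$, such that, for all $n$ and all $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation*}
\wce(S,H^s_p)\leq\delta^{-1}C_{s,p}\,n^{-s/d}\qquad\text{for all }1<p\leq\infty\text{ and all }s>d/p.
\end{equation*}
\end{corollary}
\begin{proof}
Enumerate the rational pairs $(s,q)$ with $q\geq1$ and $s>d(1-1/q)$. For the $l$-th pair, apply Markov's inequality to $\Theta_{s,q}$ in \eqref{eq:Theta} with failure probability $2^{-l}\delta$. The remaining pairs are covered by $\Theta_{s,q}\leq\Theta_{s_1,q'}+\Theta_{s_2,q'}$, which holds for $s_1\leq s\leq s_2$ and $q\leq q'$.
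\end{proof}
In particular, this constructs QMC designs of infinite strength on every closed manifold without recourse to exact designs.

Klatt, Last, and Yogeshwaran \cite{KLY} found a hyperuniform thinning of the Poisson process. Hyperuniformity of high order has been obtained by placing new points so as to match local moments, see \cite{LK} and the survey \cite{LR}. Our construction gives all orders by thinning alone.
\begin{corollary}
There are jointly stationary point processes $\Xi\subset\Pi$ on $\R^d$ such that $\Pi$ is a Poisson process of intensity $1$, $\Xi$ has intensity $1-\vartheta$, and, for all $g\in C_c^\infty(\R^d)$ and all $N$,
\begin{equation*}
\Var\sum_{x\in\Xi}g(x/L)=O(L^{-N}),\qquad L\to\infty.
\end{equation*}
\end{corollary}
\begin{proof}
Let $\M=\R^d/\mathbb{Z}^d$. Shift the sample and its retained part by the same independent uniform vector, extend both periodically, and dilate by $n^{1/d}$. The resulting pairs $\Xi_n\subset\Pi_n$ are stationary, and $\Pi_n$ converges in law to the Poisson process. Hence the pairs are tight, and a subsequence converges to a stationary pair $\Xi\subset\Pi$. We have $\kappa h^\sigma\asymp n^{1-\sigma/d}$ and $\|g(n^{1/d}\cdot)\|_{W_1^\sigma}=n^{\sigma/d-1}(\|\nabla^\sigma g\|_{L_1}+o(1))$. Proposition \ref{prop:smooth} and Fatou's lemma give
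\begin{equation*}
\Big\|\sum_{x\in\Xi}g(x)-(1-\vartheta)\int_{\R^d}g\Big\|_{L_2(\PP)}\lesssim\|\nabla^\sigma g\|_{L_1(\R^d)},\qquad\sigma>d.
\end{equation*}
For $g(\cdot/L)$, the right-hand side is $O(L^{d-\sigma})$. This identifies the intensity and bounds the variance.
\end{proof}

\section{Beyond closed manifolds and independent points}
The construction does not use any smoothness of the sampling density.
\begin{proposition}[The ball, the cube, and the simplex]
Let $\mathcal{D}\subset\R^d$ be a convex body, and let $\mu'$ be a probability measure on $\mathcal{D}$ whose density is bounded above and away from zero. For $1<p<\infty$, Theorems \ref{th:upper} and \ref{th:lower} hold for samples from $\mu'$, integration against $\mu'$, and the space $H^s_p(\mathcal{D})$ of restrictions of functions in $H^s_p(\R^d)$.
\end{proposition}
\begin{proof}
We embed $\mathcal{D}$ into a large flat torus $\M$, which yields the same restrictions with an equivalent norm. As $\mathcal{D}$ is a bi-Lipschitz image of the cube, the time change in Lemma \ref{lem:curve} provides a $1/d$-H\"older curve that pushes the Lebesgue measure forward to $\mu'$. The proof of Theorem \ref{th:upper} uses only such a curve and the bound $\mu'\lesssim\mu$. For Theorem \ref{th:lower} and for \eqref{eq:universal}, the bump functions are placed inside $\mathcal{D}$.
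\end{proof}

It is pointed out in \cite{EGO} that re-weighting also applies to the output of Markov chains. So does discarding.
\begin{proposition}[Markov chains]
Let $x_1,\ldots,x_n$ be a stationary Markov chain on $\M$ with invariant measure $\mu$, whose transition kernel satisfies $P(x,\cdot)\geq\beta\mu$ for all $x$ and some $\beta>0$. Then \eqref{eq:upper} holds for $p\geq2$ and $s>d/2$, with a constant that also depends on $\beta$.
\end{proposition}
\begin{proof}
By first dropping the last points, as in Section \ref{sec:select}, we may assume $\varepsilon\leq\beta/8$. The $t_j$ form a stationary chain with the same minorization. Its transition operator has norm at most $1-\beta$ on the $L_2$ functions of mean zero. For such chains, the variance bound for sums and Bernstein's inequality hold as in the independent case, up to constants depending on $\beta$, cf.~\cite[Section 3]{Paulin}. This gives \eqref{eq:bernstein} and the estimate of $\|G_\tau\zeta\|_{L_2}$.

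The only other use of independence was the application of Proposition \ref{prop:match} in Lemma \ref{lem:good}. We generate the chain so that each step takes a fresh uniform value with probability $\beta$. The fresh values in $I$ are an initial segment of a sequence of independent uniform points in $I$. Except with probability $e^{-c|I|}$, there are at least $\beta|I|/2\geq4\varepsilon|I|$ of them. We apply Proposition \ref{prop:match} to this sequence, with exponent $A+2$ and a union bound over all $D\geq u$, and we discard only fresh points.
\end{proof}

\section{Perspectives}
We have determined how much can be gained by discarding random points, and we have seen that optimal Sobolev rates require neither unequal weights nor new points. The result is asymptotic. The constants in our construction are very large, and we do not claim that it is competitive with re-weighting at practical sample sizes. It would be interesting to know whether a simple exchange heuristic attains the same order. Further questions are the exact order for $p=1$ and the loss incurred when each point must be retained or discarded as soon as it is drawn.

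\end{document}
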